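# The variation function of incoherent tree tensor networks and applications to tensor completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tensor networks of order $M$ on a binary dimension tree that are incoherent, in the sense that every minimal subspace has a variation function bounded by $\kappa$. For mode size $\kappa^2$, the variation function of every tangent space is at most $2M\kappa^3$, regardless of the tree. We show that this local bound does not extend to differences of such tensors. If $\kappa$ is a power of two exceeding a fixed polynomial in $M$, the largest variation of a difference lies between $(\kappa/\operatorname{poly}(M))^{h+3}$ and $\operatorname{poly}(M)\kappa^{h+3}$, where $h$ is the modified cutwidth of the tree. Tensor trains have $h=1$ and balanced trees have $h=\lfloor\frac12\log_2M\rfloor$. On balanced trees with $\kappa=M^3$, a restricted isometry for all differences therefore requires $M^{\Omega(\log M)}$ entries, however the points and weights are chosen. In the same setting, every estimator based on nonadaptive samples amplifies Gaussian noise entrywise by $M^{\Omega(\log M)}$ in the worst case. Nevertheless, on every tree, $\operatorname{poly}(M,\kappa)$ random samples make least squares in this class quasi-optimal in $L^2$, up to a factor $O(\sqrt M)$ and with constant probability.

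**AMS subject classifications.** 15A69 · 41A17 · 62J02 · 05C78

## 1 Introduction

Error bounds for least squares approximation from point evaluations are commonly derived from a *restricted isometry property* (RIP). The number of samples that this requires is controlled by the *variation function* of the model class [8, 1].

For tensor networks, Trunschke [18] showed that this function is as large as that of the ambient tensor space. He also showed that it drops to the variation function of the tangent space when the class is restricted to a shrinking neighborhood of a smooth point. For matrices he related this local quantity to incoherence, and he asked whether the relation can be strengthened and carried over to tensors [18, Remark 3.14]. Since a good initial guess and the exact rank are seldom available, he proposed to enforce a small variation function explicitly.

The natural strengthening is to discard the neighborhood and to keep all tensors whose *local* variation function is small. The RIP concerns differences of elements of the model class, so the question is whether the local bound remains valid for differences. We answer it for every binary dimension tree. The loss is polynomial for tensor trains and superpolynomial for balanced trees, and its exponent is a classical width parameter of the tree.

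**Setting.** Let $\rho=\rho_1\otimes\cdots\otimes\rho_M$ be a probability measure on $Y=Y_1\times\cdots\times Y_M$, where $M\ge3$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and $\|\cdot\|_\infty$ for the supremum norm. The variation function of a set $A$ of functions is
$$\mathfrak K_A(y):=\sup_{a\in A\setminus\{0\}}\frac{a(y)^2}{\|a\|^2},$$
with $\mathfrak K_{\{0\}}:=0$. For points $y^1,\dots,y^n$ and weights $w_i\ge0$, put $\|a\|_{\boldsymbol y}^2:=\frac1n\sum_iw_ia(y^i)^2$. The property $\operatorname{RIP}_A(\delta)$ means that
$$(1-\delta)\|a\|^2\le\|a\|_{\boldsymbol y}^2\le(1+\delta)\|a\|^2\qquad\text{for all }a\in A .$$

Let each $\mathcal V_m\subseteq L^2(\rho_m)$ be spanned by finitely many bounded orthonormal functions. Set
$$\mathcal V_S:=\bigotimes_{m\in S}\mathcal V_m,\qquad \mathcal V:=\mathcal V_{[M]},\qquad d:=\max_m\|\mathfrak K_{\mathcal V_m}\|_\infty .$$

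**Example 1.1 (Tensor completion).** Let $Y_m=[d]=\{1,\dots,d\}$ carry the uniform measure and let $\mathcal V_m=\mathbb R^d$. Then $\mathfrak K_{\mathcal V_m}\equiv d$, and point evaluations are entries of a tensor of mode size $d$. All our lower bounds are proved in this setting.

A *binary dimension tree* is a tree $T$ with leaf set $[M]$ whose other vertices have degree three. Its vertex set $X$ has $2M-2$ elements. An *arc* $e=(x,x')$ is an oriented edge with *tail* $x$, and $\bar e$ is its reverse. After deleting the edge, let $X_e$ be the vertex set of the component containing the tail, and let $S_e:=X_e\cap[M]$.

The *minimal subspace* $\mathcal U_e(v)$ of $v\in\mathcal V$ is the smallest subspace of $\mathcal V_{S_e}$ with $v\in\mathcal U_e(v)\otimes\mathcal V_{S_{\bar e}}$. Its dimension is the rank of $v$ at $e$.

**Definition 1.2.** For $\kappa\ge1$, the class of *$\kappa$-incoherent* tensors and the variation constant of its differences are
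$$\mathcal N_\kappa:=\{v\in\mathcal V:\|\mathfrak K_{\mathcal U_e(v)}\|_\infty\le\kappa\text{ for all arcs }e\},\qquad K_\kappa:=\|\mathfrak K_{\mathcal N_\kappa-\mathcal N_\kappa}\|_\infty .$$

In tensor completion, $\|\mathfrak K_{\mathcal U}\|_\infty$ is the dimension of $\mathcal U$ times its coherence in the sense of Candès and Recht [6]. For $d=\kappa^2$, the local variation function is at most $2M\kappa^3$ throughout $\mathcal N_\kappa$. Our main result is that, in tensor completion with $d=\kappa^2$ and for every power of two $\kappa\ge CM^{14}$,
$$\Big(\frac{\kappa}{CM^{14}}\Big)^{h+3}\le K_\kappa\le4M^2(h+3)^2\,\kappa^{h+3},\tag{1}$$
where $h$ is the modified cutwidth of $T$. On balanced trees, $M^{14}$ can be replaced by $M^2$ and the lower bound is witnessed by two tensors of bounded rank.

**Structure.** Section 2 contains the local bound and the upper bound in (1). Section 3 constructs the examples for the lower bound. Section 4 draws consequences for the RIP, for entrywise estimation and for least squares. Section 5 compares the results with earlier work. The longer auxiliary proofs are collected in the appendices.

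**Notation.** The letter $C$ stands for absolute constants. A linear space with orthonormal basis $B_1,\dots,B_k$ has the variation function $\sum_jB_j^2$. On linear spaces, $\mathfrak K$ is therefore additive for orthogonal sums and multiplicative for tensor products, and $\dim\mathcal U\le\|\mathfrak K_{\mathcal U}\|_\infty$ (cf. [18, Theorem 2.6]).

The *predecessors* of $e=(x,x')$ are the arcs $(z,x)$ with $z\ne x'$. There are none if $x$ is a leaf, and otherwise we call them $e_1,e_2$. We use the standard inclusions [11]
$$v\in\mathcal U_e(v)\otimes\mathcal U_{\bar e}(v),\qquad\mathcal U_e(v)\subseteq\mathcal U_{e_1}(v)\otimes\mathcal U_{e_2}(v).\tag{2}$$

A *coloring* of $Z\subseteq X$ is a map $\omega:Z\to\{\pm1\}$. A *wall* is an edge inside $Z$ whose ends have different colors, and $\operatorname{wall}(\omega)$ is the number of walls.

## 2 Variation bounds

We begin with the local theory. The tensors with the same ranks as $v\ne0$ form a manifold $\mathcal M$ [20]. Varying one component of the network at a time gives its tangent space
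$$\mathbb T_v\mathcal M=\sum_{x\in X}\mathcal W_x,\qquad\mathcal W_x:=\bigotimes_{z\text{ adjacent to }x}\mathcal U_{(z,x)}(v),$$
where $\mathcal W_x$ has the additional factor $\mathcal V_x$ if $x$ is a leaf. The local variation function of [18] equals $\mathfrak K_{\mathbb T_v\mathcal M}$ [18, Corollary 3.10]. The next proposition shows that bounding it is equivalent to incoherence, up to polynomial factors. For tensor trains, compare [4, 5].

**Proposition 2.1.** *If $0\ne v\in\mathcal N_\kappa$, then $\|\mathfrak K_{\mathbb T_v\mathcal M}\|_\infty\le2M\max\{d,\kappa^2\}\kappa$. Conversely, $\|\mathfrak K_{\mathbb T_v\mathcal M}\|_\infty\le\kappa$ implies $v\in\mathcal N_\kappa$.*

*Proof.* Fix a vertex $x_0$ and put $\mathcal W'_{x_0}:=\mathcal W_{x_0}$. For $x\ne x_0$, let $e=(x,x')$ point towards $x_0$. By (2), $\mathcal U_e(v)\otimes\mathcal U_{\bar e}(v)$ lies in both $\mathcal W_x$ and $\mathcal W_{x'}$. Let $\mathcal W_x'$ be its orthogonal complement in $\mathcal W_x$. The spaces $\mathcal W_x'$ still span the tangent space.

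They are pairwise orthogonal, because $\mathcal W'_x$ is orthogonal to $\mathcal U_e(v)\otimes\mathcal V_{S_{\bar e}}$, which contains $\mathcal W_z$ for all $z\notin X_e$. Hence $\mathfrak K_{\mathbb T_v\mathcal M}\le\sum_x\mathfrak K_{\mathcal W_x}$, which gives the first claim. The converse follows from $\mathcal U_e(v)\otimes\mathcal U_{\bar e}(v)\subseteq\mathbb T_v\mathcal M$ and $\|\mathfrak K_{\mathcal U_{\bar e}(v)}\|_\infty\ge1$. ∎

The shape of $T$ plays no role in this bound. For differences it enters through the following number.

**Definition 2.2.** For nonempty trees $D$ of maximal degree at most three, define the integer $h(D)\ge0$ recursively: $h(D)\ge k+1$ if and only if there is a vertex $x$ such that $D-x$ has three components, each with $h\ge k$. We abbreviate $h:=h(T)$.

By induction, $h(D)$ does not decrease when $D$ is enlarged, and $3^h\le|X|\le2M$. Three-branch recursions of this kind go back to Parsons [16].

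**Example 2.3.** In the dimension tree of a tensor train, every inner vertex is adjacent to a leaf. Hence $h=1$.

**Example 2.4.** Let $T_q$ be the complete rooted binary tree with $2^q$ leaves. For $q\ge2$, the *balanced* dimension tree with $M=2^q$ leaves consists of two copies of $T_{q-1}$ whose roots are joined.

Both $T_q$ and the balanced tree contain four copies of $T_{q-2}$, and three of them are separated from each other by a single vertex. Conversely, every vertex of degree three has a branch that lies inside one of these copies. Both trees therefore have width $h(T_{q-2})+1$. Since $h(T_0)=h(T_1)=0$, the balanced tree has $h=\lfloor\frac12\log_2M\rfloor$.

Given an ordering of the vertices, we say that an edge *passes over* the vertices that lie strictly between its ends.

**Lemma 2.5.** *The vertices of $T$ can be ordered so that at most $h$ edges pass over any vertex and at most $h+2$ edges cross the gap between any two consecutive vertices.* (Proof in Appendix A.)

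The smallest possible bound in the first of these conditions is known as the *modified cutwidth* [14]. Remark 3.6 confirms that it equals $h$.

**Theorem 2.6.** *For every binary dimension tree and every $\kappa\ge1$,*
$$K_\kappa\le4M^2(h+3)^2\max\{d,\kappa^2\}\,\kappa^{h+1}.$$

*Proof.* Let $u^+,u^-\in\mathcal N_\kappa$, $f:=u^+-u^-$ and $y\in Y$. We transform $u^+(y)$ into $u^-(y)$ one vertex at a time.

Let $P_e^\pm$ be the orthogonal projection onto $\mathcal U_e^\pm:=\mathcal U_e(u^\pm)$. Let $b_m\in\mathcal V_m$ represent the evaluation at $y_m$, so that $\|b_m\|^2\le d$. For a coloring $\omega$ of $X$ and an arc $e$ with tail $x$, define
$$g_e:=\begin{cases}P_e^{\omega(x)}b_x&\text{if $x$ is a leaf},\\P_e^{\omega(x)}(g_{e_1}\otimes g_{e_2})&\text{otherwise}.\end{cases}$$
This function depends only on $\omega|_{X_e}$.

We claim that there is a signed measure $\nu_e$ of total variation at most $\kappa^{\operatorname{wall}(\omega|_{X_e})/2}$ such that $(\phi,g_e)=\int\phi\,\mathrm d\nu_e$ for all $\phi\in\mathcal U_e^{\omega(x)}$. Taking $\phi=g_e$ and using $\|g_e\|_\infty\le\sqrt\kappa\|g_e\|$, the claim implies
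$$\|g_e\|^2\le\kappa^{1+\operatorname{wall}(\omega|_{X_e})}.\tag{3}$$

We prove the claim by induction. At a leaf, take the Dirac measure at $y_x$. At an inner vertex, take a product of two measures, one for each predecessor $e_i$. If the tail of $e_i$ has the color of $x$, the factor is $\nu_{e_i}$. Otherwise $e_i$ is a wall, and the factor is the measure with density $g_{e_i}$. Its total variation is at most $\|g_{e_i}\|$, which is bounded by (3). In both cases the factor represents $(\cdot,g_{e_i})$ on $\mathcal U_{e_i}^{\omega(x)}$. The claim now follows from (2).

For a vertex $x$, let $G_x$ be the tensor product of the $g_{(z,x)}$ over all neighbors $z$, with the additional factor $b_x$ if $x$ is a leaf. The numbers
$$\Phi(\omega,x):=(u^{\omega(x)},G_x)$$
have three properties.

1. If $\omega\equiv\pm1$, all $\nu_e$ are Dirac measures and $\Phi(\omega,x)=u^\pm(y)$.
2. Changing the color of $x$ leaves $G_x$ unchanged. It therefore changes $\Phi(\omega,x)$ by at most $\|f\|\|G_x\|$, and (3) gives
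$$\|G_x\|^2\le\max\{d,\kappa^2\}\,\kappa^{1+\operatorname{wall}(\omega|_{X\setminus\{x\}})}.$$
3. For $e=(x,x')$ we have $\Phi(\omega,x)=(u^{\omega(x)},g_e\otimes g_{\bar e})$, because $P_e^{\omega(x)}\otimes\mathrm{Id}$ fixes $u^{\omega(x)}$. Thus $\Phi(\omega,x)=\Phi(\omega,x')$ unless $e$ is a wall. If it is a wall, the two values differ by at most
$$\|f\|\|g_e\|\|g_{\bar e}\|\le\kappa^{(1+\operatorname{wall}(\omega))/2}\|f\|.$$

Start with $\omega\equiv+1$ and recolor the vertices in the order of Lemma 2.5. Between two recolorings, move the second argument of $\Phi$ along the path to the next vertex. When $x$ is recolored, the walls that avoid $x$ are the edges passing over it, so there are at most $h$. During a move there are at most $h+2$ walls in total.

Altogether $\Phi$ changes at most $2M(h+3)$ times, each time by at most $(\max\{d,\kappa^2\}\kappa^{h+1})^{1/2}\|f\|$. By the first property, the total change has modulus $|f(y)|$. ∎

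**Remark 2.7.** Theorem 2.6 requires no proximity of the two tensors, no equality of their ranks and no bound on their singular values. Apart from a polynomial in $M$, it exceeds the local bound by the factor $\kappa^h$.

## 3 A matching lower bound

We now show that the factor $\kappa^h$ is necessary.

**Theorem 3.1.** *Let $L:=CM^{14}$ for a general binary dimension tree and $L:=CM^2$ for a balanced one. Let $\kappa\ge L$ be a power of two, and consider tensor completion with $d=\kappa^2$. Then there are distinct $u^+,u^-\in\mathcal N_\kappa$ with equal ranks such that*
$$\|u^+-u^-\|_\infty^2\ge(\kappa/L)^{h+3}\,\|u^+-u^-\|^2 .$$
*The ratio $\|u^+-u^-\|/\|u^+\|$ can be made arbitrarily small. On balanced trees the ranks are bounded by an absolute constant.*

**Example 3.2.** Take a balanced tree with $M\ge C$ and $\kappa=M^3$. Then $u^+$ and $u^-$ lie on the same manifold of bounded rank, and both have a local variation function of at most $2M^{10}$. The variation function of their difference reaches $(M/C)^{\frac12\log_2M}$.

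**Remark 3.3.** The coherence can be made constant at the price of larger ranks. Adjoin a uniform variable $t_m\in\{0,1\}^{\log_2\kappa}$ to every mode, and add $\sum_{j\ne0}\prod_m(-1)^{j\cdot t_m}$ to both tensors. The difference does not change. Each minimal subspace gains $\kappa-1$ orthonormal functions of modulus one that are orthogonal to it. Its dimension then lies between $\kappa$ and $2\kappa$, and its coherence is at most $2$.

The idea of the construction is that both tensors evaluate the same Boolean function of a coloring, one at $\omega\equiv+1$ and the other at $\omega\equiv-1$. Small random colorings are injected along all arcs to make the minimal subspaces incoherent, and every wall is penalized by a factor $\varepsilon\approx\kappa^{-1/2}$. The Boolean function is so robust that it notices a small recoloring only in the presence of many walls. This keeps the difference small in $L^2$.

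### 3.1 Majority functions

**Definition 3.4.** A *majority function of depth $0$* on a subtree $D$ is a map $F(\omega)=\omega(x)$ with $x\in D$. One of *depth $k+1$* has the form $F=\operatorname{sign}(F_1+F_2+F_3)$, where the $F_i$ are majority functions of depth $k$ on the three components $D_i$ of $D-x$, for some vertex $x$.

These are the usual recursive majorities, laid out along the tree. Such a function depends only on $\omega|_D$, and it equals $\pm1$ if $\omega|_D\equiv\pm1$. It is also a majority function on every larger subtree. By Definition 2.2, $T$ carries one of depth $h$.

**Lemma 3.5.** *Let $F$ be a majority function of depth $k$ on $D$. If $\omega$ and $\omega'$ agree outside $Z\subseteq X$ and $F(\omega)\ne F(\omega')$, then*
$$|Z\cap D|+\operatorname{wall}(\omega|_{D\setminus Z})\ge k+1.$$

*Proof.* The case $k=0$ is clear. For $k\ge1$ we may assume $F_1(\omega)\ne F_1(\omega')$, so that $D_1$ contributes at least $k$ by induction. If the connected set $D\setminus D_1$ meets $Z$, we are done. Otherwise $F_2$ and $F_3$ do not change. Since $F$ does change, $F_2(\omega)\ne F_3(\omega)$. Hence $\omega$ is not constant on $D\setminus D_1$, and this set contains a wall. ∎

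**Remark 3.6.** Recolor the vertices from $+1$ to $-1$ in any order. A majority function of depth $h$ changes its value at some vertex $x$. By Lemma 3.5 with $Z=\{x\}$, at least $h$ edges pass over $x$. So $h$ is indeed the modified cutwidth.

For an arc $e$, view $F$ as a matrix whose rows and columns are indexed by the colorings of $X_e$ and $X_{\bar e}$. Denote its rank by $r_e$.

**Lemma 3.7.** *There is a majority function of depth $h$ on $T$ with $r_e\le4M$ for all arcs $e$. On a balanced tree there is one with $r_e\le4$.*

*Proof.* We show that the matrix of a majority function of depth $k$ on $D$ can be partitioned into at most $2\cdot3^k$ constant submatrices. This suffices for the first claim, since $3^h\le2M$.

If $D$ lies on one side of $e$, two submatrices are enough. This covers $k=0$, where $D$ may be taken to be a single vertex. Otherwise we may assume that the edge lies in $D_1$ or joins $D_1$ to $x$. Then $F_2+F_3$ depends on one side only and takes at most three values. Refining the partition for $F_1$ according to this value completes the induction.

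On a balanced tree, build $F$ recursively from three of the four copies of $T_{q-2}$, as in Example 2.4. One side of each edge is a complete rooted subtree $D$. Let $D'$ be the smallest tree of the recursion that contains $D$. If $D=D'$, or if $D'$ carries a function of depth $0$, then $F$ depends on $\omega|_D$ through at most one bit. Otherwise $D$ contains at most two of the three subtrees chosen in $D'$ and is disjoint from the others. Then $F$ depends on $\omega|_D$ through at most two bits. ∎

### 3.2 The construction

Fix $F$ as in Lemma 3.7 and let $r$ be the smallest power of two with $r\ge\max_er_e$. Put $Q:=2r$ and $\gamma:=1/(2M)$. Let $1/\varepsilon\ge1$ be a power of two, to be chosen later.

We first work with the following independent random variables. Section 3.3 turns them into functions of $y$.

- Every leaf $m$ has a uniform sign $\theta_m$ and a variable $s_m\in\{0,1\}$ with $\mathbb P[s_m=1]=\varepsilon^4$. For inner vertices put $s_x:=1$, and write $s_Z:=\prod_{x\in Z}s_x$.
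- Every arc $e$ has a *label* $\ell_e=(\sigma_e,i_e)$, uniform on the $Q$-element set $\Lambda:=\{\pm1\}\times[r]$.

We use formal linear combinations of colorings, with basis vectors $\delta_\omega$. For colorings of disjoint sets, $\delta_\omega\otimes\delta_{\omega'}:=\delta_{(\omega,\omega')}$. The constant colorings of $Z$ give the vectors $\delta_Z^\pm$, and $F$ is extended linearly. For a coloring $\omega$ of $X_e$, set
$$[\omega]:=\varepsilon^{1+\operatorname{wall}(\omega)}\delta_\omega .$$

The vectors $F([\omega]\otimes\cdot)$ span a space of dimension $r_e$. Following the maximal volume principle [9], choose $\omega_{e,1},\dots,\omega_{e,r_e}$ so that the corresponding vectors span a parallelepiped of largest volume. By Cramer's rule, every coloring $\omega$ of $X_e$ satisfies
$$F([\omega]\otimes\cdot)=\sum_{i=1}^{r_e}c_i(\omega)\,F([\omega_{e,i}]\otimes\cdot)\qquad\text{with }|c_i(\omega)|\le1.\tag{4}$$
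Define $\zeta_e:=\gamma\sigma_e[\omega_{e,i_e}]$ if $i_e\le r_e$, and $\zeta_e:=0$ otherwise.

For a nonempty connected set $Z\subseteq X$, let $\partial Z$ be the set of arcs that enter $Z$ from outside. The sets $X_e$ with $e\in\partial Z$ are the components of $T-Z$. Summing over all edges and over all such $Z$, define
$$\tilde u^\pm:=\beta\sum_{m=1}^M\theta_m+\sum_{\{e,\bar e\}}F(\zeta_e\otimes\zeta_{\bar e})+\sum_Zs_Z\,F\Big(\delta_Z^\pm\otimes\bigotimes_{e\in\partial Z}\zeta_e\Big).\tag{5}$$
Each term in the last two sums has modulus at most one. We let $\beta$ be any number that is at least the number of these terms.

**Lemma 3.8.** *The difference $f:=\tilde u^+-\tilde u^-$ satisfies $\|f\|_\infty\ge2$ and $\|f\|^2\le8\varepsilon^{2(h+3)}$.*

*Proof.* Write $f=\sum_Zf_Z$ according to the last sum in (5). The term $f_Z$ is the product of $\prod_{e\in\partial Z}\sigma_e$ and a function that involves none of the signs $\sigma_e$. Since $\partial Z$ determines $Z$, these terms are pairwise orthogonal. Averaging over the signs leaves only $f_X=2s_X$, so $\|f\|_\infty\ge2$.

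Now fix $Z$ and condition on the labels. If $f_Z$ does not vanish, the labels select a coloring $\omega$ of $X\setminus Z$ for which $F$ distinguishes the two constant colorings of $Z$. Then
$$|f_Z|=2s_Z\,\gamma^{|\partial Z|}\varepsilon^{|\partial Z|+\operatorname{wall}(\omega)},$$
and Lemma 3.5 gives $|Z|+\operatorname{wall}(\omega)\ge h+1$.

Suppose that $Z$ contains $j$ leaves of $T$. Then $\|s_Z\|=\varepsilon^{2j}$, and counting degrees gives
$$|\partial Z|=3(|Z|-j)+j-2(|Z|-1)=|Z|+2-2j .$$
The total exponent of $\varepsilon$ is thus $|Z|+2+\operatorname{wall}(\omega)\ge h+3$. Hence $\|f_Z\|\le2\gamma^{|\partial Z|}\varepsilon^{h+3}$. As there are fewer than $4M$ arcs,
$$\|f\|^2\le4\varepsilon^{2(h+3)}\sum_Z\gamma^{2|\partial Z|}\le4\varepsilon^{2(h+3)}(1+\gamma^2)^{4M}\le8\varepsilon^{2(h+3)}.\qquad∎$$

Next we factor $\tilde u^\pm$ across an edge. We say that $s_m$ and $\theta_m$ *belong to* the leaf $m$, and that $\ell_e$ belongs to the tail of $e$.

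**Lemma 3.9.** *Fix one of the two signs. For every arc $e$ there are functions $\alpha_{e,1},\dots,\alpha_{e,r_e+2}$ of the variables belonging to $X_e$, and an invertible matrix $\Xi^e$, such that*
$$\tilde u^\pm=\sum_{i,j}\alpha_{e,i}\,\Xi^e_{ij}\,\alpha_{\bar e,j}.$$
*The $\alpha_{e,i}$ are linearly independent, and every $\phi$ in their span satisfies*
$$\|\phi\|_\infty\le13MQ\varepsilon^{-1}\|\phi\|.$$
*Both of these properties persist if any set of labels other than $\ell_e$ is frozen at arbitrary values.* (Proof in Appendix B.)

### 3.3 Moving the labels to the leaves

Inner vertices of a dimension tree have no variables of their own, so their labels have to be stored at leaves. The next lemma allows this at a small cost in rank.

**Lemma 3.10.** *One can assign to every arc $e$ a path $\Gamma_e$ that contains the tail of $e$, does not use the edge of $e$, and has leaves at both ends. If the tail is a leaf, $\Gamma_e$ is this single vertex. The paths can be chosen so that every edge lies on at most ten of them.*

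*Proof.* Root $T$ at a leaf and order the two children of each inner vertex. For a vertex $c$ other than the root, let $\pi(c)$ descend from $c$ to a leaf, taking first a right child and afterwards only left children. If $c$ is a leaf, this path is trivial. The paths $\pi(c)$ are pairwise edge-disjoint.

From every inner vertex $x$ we draw three rays that end at leaves. Two of them go to a child $c$ and continue along $\pi(c)$. The third goes to the parent of $x$ and, unless this is the root, continues to the sibling $c$ of $x$ and along $\pi(c)$.

Each $\pi(c)$ is part of at most two rays. Apart from these parts, the edge above a vertex $c$ lies on at most three rays, which start at $c$, at its parent and at its sibling. So every edge lies on at most five rays. For an arc $e$ with tail $x$, let $\Gamma_e$ be the union of the two rays from $x$ that avoid $e$. Each ray is used twice. ∎

*Proof of Theorem 3.1.* Give every arc a second independent uniform label $\ell_e'\in\Lambda$. Store $\ell_e$ at one end of $\Gamma_e$ and $\ell'_e$ at the other. Store $s_m$ and $\theta_m$ at $m$. Each leaf holds at most twelve labels. Its variables can therefore be realized as functions of a uniform $y_m\in[d]$, provided that $2Q^{12}\varepsilon^{-4}$ divides $d$.

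Let $H$ be a Hadamard matrix indexed by $\Lambda$, that is, a matrix with entries $\pm1$ and orthogonal rows. Put
$$u^\pm:=\tilde u^\pm\prod_eH(\ell_e,\ell_e').$$
The product has modulus one, so the bounds of Lemma 3.8 hold for $u^+-u^-$.

Fix an arc $e$, and let $J$ be the set of arcs $e'$ for which $\Gamma_{e'}$ uses the edge of $e$. Then $|J|\le10$ and $e,\bar e\notin J$. For $e'\notin J$, both labels are stored on the same side of $e$ as the tail of $e'$. For $e'\in J$, they are stored on opposite sides.

Summing over the possible values $\xi\in\Lambda^J$ of $(\ell_{e'})_{e'\in J}$, Lemma 3.9 gives
$$u^\pm=\sum_{\xi\in\Lambda^J}\sum_{i,j}\big(\psi_\xi\alpha^\xi_{e,i}\big)\,\Xi^e_{ij}\,\big(\bar\psi_\xi\alpha^\xi_{\bar e,j}\big).\tag{6}$$
Here the superscript $\xi$ means that these labels are frozen at $\xi$. The function $\psi_\xi$ is the product of those factors among
$$\mathbb 1[\ell_{e'}=\xi_{e'}]\ \text{ and }\ H(\xi_{e'},\ell'_{e'})\quad(e'\in J),\qquad H(\ell_{e'},\ell'_{e'})\quad(e'\notin J)$$
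whose variables are stored in $S_e$, and $\bar\psi_\xi$ is the product of the others. Thus the left factors in (6) lie in $\mathcal V_{S_e}$ and the right factors lie in $\mathcal V_{S_{\bar e}}$.

Let $\mathcal A_\xi$ be the span of the $\alpha_{e,i}^\xi$. Its elements do not involve the labels of arcs in $J$. The product $\psi_\xi\psi_{\xi'}$ involves only those labels, and it has mean zero for $\xi\ne\xi'$. The spaces $\psi_\xi\mathcal A_\xi$ are therefore pairwise orthogonal, with dimension $r_e+2$ and variation function $\psi_\xi^2\|\psi_\xi\|^{-2}\mathfrak K_{\mathcal A_\xi}$. The same holds on the other side, so (6) yields
$$\mathcal U_e(u^\pm)=\bigoplus_\xi\psi_\xi\mathcal A_\xi .$$

Both tensors thus have rank $Q^{|J|}(r_e+2)$ at $e$. Since $\sum_\xi\psi_\xi^2\|\psi_\xi\|^{-2}=Q^{|J|}$, Lemma 3.9 also gives
$$\|\mathfrak K_{\mathcal U_e(u^\pm)}\|_\infty\le169M^2Q^{12}\varepsilon^{-2}.\tag{7}$$

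By Lemma 3.7, $Q\le16M$ in general and $Q\le8$ on balanced trees. We may therefore fix the constant in $L$ so that $L\ge2^{10}M^2Q^{12}$. Let $1/\varepsilon$ be the largest power of two for which the right side of (7) is at most $\kappa$. Then $2Q^{12}\varepsilon^{-4}$ is a power of two not exceeding $\kappa^2$, so it divides $d$, and $u^\pm\in\mathcal N_\kappa$. By maximality, $\varepsilon^{-2}\ge\kappa/(676M^2Q^{12})\ge\frac32\kappa/L$. Lemma 3.8 now gives
$$\frac{\|u^+-u^-\|_\infty^2}{\|u^+-u^-\|^2}\ge\tfrac12\varepsilon^{-2(h+3)}\ge(\kappa/L)^{h+3}.$$
Finally, $\|u^+\|\ge\beta$, while $u^+-u^-$ does not depend on $\beta$. ∎

## 4 Applications to tensor recovery

A large variation function by itself only invalidates a sufficient condition for recovery. This section shows that it is a real obstruction for two tasks, the uniform RIP and entrywise estimation, but not for approximation in $L^2$ up to a factor $O(\sqrt M)$. The upper bounds use the following standard estimate.

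**Lemma 4.1.** *Let $d\le\kappa^2$, $\tau>0$, $\nu\in(0,\frac12]$ and $\delta,p\in(0,1)$. Draw*
$$n\ge C\delta^{-2}\nu^{-1}\big(M\kappa^3\log M\,\log\nu^{-1}+\log p^{-1}\big)$$
*independent points from $\rho$. With probability at least $1-p$, the following holds for all $f\in\mathcal N_\kappa-\mathcal N_\kappa$ with $\mathbb E\min\{f^2,\tau\}\ge\nu\tau$: the empirical mean of $\min\{f^2,\tau\}$ lies within a factor $1\pm\delta$ of its expectation.* (Proof in Appendix C.)

**Corollary 4.2.** *Consider tensor completion with $d=\kappa^2$, and let $\delta,p\in(0,1)$. For arbitrary points and weights, $\operatorname{RIP}_{\mathcal N_\kappa-\mathcal N_\kappa}(\delta)$ implies*
$$n\ge\frac{1-\delta}{1+\delta}K_\kappa .$$
*Conversely, it holds with probability at least $1-p$ for unit weights and independent uniform points if*
$$n\ge C\delta^{-2}K_\kappa\big(M\kappa^3\log M\,\log(2K_\kappa)+\log p^{-1}\big).$$

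*Proof.* The class $\mathcal N_\kappa$ is invariant under cyclic shifts of each coordinate, so $\mathfrak K_{\mathcal N_\kappa-\mathcal N_\kappa}\equiv K_\kappa$. The upper inequality of the RIP thus gives $w_iK_\kappa/n\le1+\delta$ for every $i$. The lower inequality, applied to the constant function, gives $\sum_iw_i/n\ge1-\delta$. Together they prove the first claim. For the second, apply Lemma 4.1 with $\tau=K_\kappa$ and $\nu=1/(2K_\kappa)$ to the differences of norm one. ∎

For $M=2^q$, $\kappa=M^3$ and fixed $\delta$ and $p$, the sample complexity of this RIP is therefore polynomial in $M$ on the tensor train tree and $M^{\Theta(\log M)}$ on the balanced tree.

The next bound applies to all estimators.

**Corollary 4.3.** *In the setting of Theorem 3.1, suppose that $v(y^1),\dots,v(y^n)$ are observed with independent centered Gaussian errors of variance $\eta^2>0$. The points may be deterministic or random, but must be chosen independently of $v$ and of the errors. Then for every estimator $\hat v$ there is $v\in\mathcal N_\kappa$ with*
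$$\mathbb P\Big[\|\hat v-v\|_\infty\ge\frac{\eta}{2\sqrt n}\,(\kappa/L)^{(h+3)/2}\Big]\ge\frac14 .$$

*Proof.* Take $u^\pm$ from Theorem 3.1 and scale both so that $f:=u^+-u^-$ satisfies $n\|f\|^2=\eta^2$. The average of $\mathbb E\sum_if(y^i)^2$ over all cyclic shifts of the coordinates equals $\eta^2$. After shifting both tensors, we may assume that this expectation is at most $\eta^2$.

The Kullback–Leibler divergence between the two laws of the data is then at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The two events $\|\hat v-u^\pm\|_\infty<\frac12\|f\|_\infty$ are disjoint. Hence one of them fails with probability at least $\frac14$ under the corresponding law. ∎

Linearization at $v$ would suggest a pointwise variance of $\eta^2\mathfrak K_{\mathbb T_v\mathcal M}/n\le2M\kappa^3\eta^2/n$. In the setting of Example 3.2, this underestimates the worst-case error by a superpolynomial factor, for every $n$.

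In $L^2$, on the other hand, the large values of a difference can be cut off.

**Theorem 4.4.** *Let $T$ be any binary dimension tree, let $d\le\kappa^2$ and let $p\in(0,\frac12)$. Use unit weights and*
$$n\ge CM^2\kappa^3\big(M\kappa^3\log M\,\log(M\kappa)+\log p^{-1}\big)$$
*independent points from $\rho$. Fix $u\in L^2(\rho)$ and $v\in\mathcal N_\kappa$. With probability at least $1-2p$, every minimizer $\hat u$ of $\|u-\cdot\|_{\boldsymbol y}$ over $\mathcal N_\kappa$ satisfies*
$$\|u-\hat u\|\le\big(1+8\sqrt{M/p}\big)\|u-v\|.$$
(Proof in Appendix D.)

## 5 Discussion

The local bound of [18] extends to all incoherent tensors at the price of a factor $\kappa^h$ and a polynomial in $M$. The exponent $h$ cannot be lowered for any binary tree. In particular, no estimate that is polynomial in the order, the mode size and the local variation constants of two tensors can bound the variation of their difference on all trees.

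The closest earlier results are local. The bound in [19, Theorem 14] covers neighborhoods of positive radius, but it involves the reach of the manifold and the variation function of the normal space. For tensor trains, Budzinskiy and Zamarashkin [4] and Cai, Li and Xia [5] prove the RIP on a tangent space under incoherence of the interface matrices. Adcock, Cardenas and Dexter [1] bound the sample complexity of general model classes by the variation of their difference sets times an entropy term. Theorem 3.1 gives a lower bound for that variation. Together with Theorem 4.4, it shows that such sample bounds can exceed what is needed for $O(\sqrt M)$-quasi-optimality by a superpolynomial factor. We are not aware of an earlier lower bound for incoherent tensors that depends on the shape of the tree in this way. For subgaussian measurements there is no such dependence, since polynomially many suffice for the RIP on every tree [17].

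Width parameters are known to govern other costs of tensor networks. An exponent of about $\frac12\log_2M$ appears when a tensor on a balanced tree is rewritten as a tensor train [3], and graph parameters are used in [7] to analyze changes of network structure and tomography. These results concern the size of representations. In Example 3.2 both tensors and their difference have bounded rank on the given tree, and it is a ratio of two norms that grows.

Several tools are borrowed. The sweep in the proof of Theorem 2.6, which uses the subspaces of one tensor ahead of it and those of the other behind it, is modeled on projector splitting [13]. Lemma 2.5 is a variant of classical layout results for trees [16, 14]. Corollary 4.3 is an instance of Le Cam's two-point method. Theorem 4.4 combines the projections of the hierarchical singular value decomposition [10] with the small-ball approach of [15].

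Our results have limitations. The lower bound requires $\kappa\ge L$, and its constants are very large. We impose no bound on the condition numbers of the matricizations. Corollary 4.2 concerns the RIP for all differences simultaneously, and it does not rule out that few random samples give the RIP on $\{v\}-\mathcal N_\kappa$ for one fixed $v$. Theorem 4.4 does not provide an efficient algorithm, and we do not know whether its factor $\sqrt M$ can be replaced by a constant on balanced trees with polynomially many samples.

## References

[1] B. Adcock, J. M. Cardenas and N. Dexter. A unified framework for learning with nonlinear model classes from arbitrary linear samples. arXiv:2311.14886.

[2] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] W. Buczyńska, J. Buczyński and M. Michałek. The Hackbusch conjecture on tensor formats. *J. Math. Pures Appl.* 104, 2015.

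[4] S. Budzinskiy and N. Zamarashkin. Tensor train completion: local recovery guarantees via Riemannian optimization. arXiv:2110.03975.

[5] J.-F. Cai, J. Li and D. Xia. Provable tensor-train format tensor completion by Riemannian optimization. *J. Mach. Learn. Res.* 23, 2022.

[6] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.

[7] M. C. Caro, N. McHugh and S. Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165.

[8] M. Eigel, R. Schneider and P. Trunschke. Convergence bounds for empirical nonlinear least-squares. *ESAIM Math. Model. Numer. Anal.* 56, 2022.

[9] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280, 2001.

[10] L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.* 31, 2010.

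[11] W. Hackbusch. *Tensor Spaces and Numerical Tensor Calculus*. Springer, 2012.

[12] Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62, 2001.

[13] C. Lubich, I. V. Oseledets and B. Vandereycken. Time integration of tensor trains. *SIAM J. Numer. Anal.* 53, 2015.

[14] F. S. Makedon, C. H. Papadimitriou and I. H. Sudborough. Topological bandwidth. *SIAM J. Algebraic Discrete Methods* 6, 1985.

[15] S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.

[16] T. D. Parsons. Pursuit-evasion in a graph. In *Theory and Applications of Graphs*, Lecture Notes in Math. 642, Springer, 1978.

[17] H. Rauhut, R. Schneider and Ž. Stojanac. Low rank tensor recovery via iterative hard thresholding. *Linear Algebra Appl.* 523, 2017.

[18] P. Trunschke. Convergence bounds for nonlinear least squares and applications to tensor recovery. arXiv:2108.05237.

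[19] P. Trunschke. Convergence bounds for local least squares approximation. arXiv:2208.10954.

[20] A. Uschmajew and B. Vandereycken. The geometry of algorithms using hierarchical tensors. *Linear Algebra Appl.* 439, 2013.

## A Proof of Lemma 2.5

We show by induction on $k$ that every tree $D$ of maximal degree at most three with $h(D)\le k$ has an ordering with the bounds $k$ and $k+2$. For $k=0$ the tree is a path, and its natural order works.

Let $k\ge1$ and call a subtree *heavy* if its width is at least $k$. Choose a nonempty path $\Gamma$ in $D$ that minimizes the number of vertices in heavy components of $D-\Gamma$. Suppose that there is a heavy component, attached by an edge $xx'$ with $x\in\Gamma$.

- If $x$ is an end of $\Gamma$, append $x'$ to $\Gamma$.
- Otherwise two components of $D-x$ meet $\Gamma$. They are not both heavy, since $h(D)\le k$. Replace the part of $\Gamma$ in a component that is not heavy by $x'$.

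In both cases the number of vertices in heavy components decreases, a contradiction. So all components of $D-\Gamma$ have width at most $k-1$. This remains true when $\Gamma$ is extended to a maximal path, and then each $x\in\Gamma$ has at most one neighbor outside $\Gamma$.

We form one block of vertices for every $x\in\Gamma$. If $x$ has no neighbor outside $\Gamma$, the block is $\{x\}$. Otherwise let $x'$ be this neighbor and $D'$ its component, and order $D'$ by the induction hypothesis. Since $x'$ has at most two neighbors in $D'$, we may reverse the order if necessary so that at most one of them comes after $x'$. Insert $x$ directly after $x'$. Finally, concatenate the blocks in the order of $\Gamma$.

A vertex of $D'$ is passed over by at most $k-1$ edges of $D'$ and one edge of $\Gamma$. The vertex $x$ is passed over only by edges of $D'$ that pass over $x'$ or start at $x'$, and there are at most $k$ of these.

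The gap between $x'$ and $x$ is crossed by these edges, by $xx'$ and by at most one edge of $\Gamma$. Every other gap is crossed by at most $k+1$ edges of a single component and at most one edge of $\Gamma$. In both cases the total is at most $k+2$. ∎

## B Proof of Lemma 3.9

**The factorization.** For an arc $e$ with tail $x$, define recursively
$$a_e:=\begin{cases}\zeta_e+s_x\delta^\pm_{\{x\}}&\text{if $x$ is a leaf},\\\zeta_e+\delta^\pm_{\{x\}}\otimes a_{e_1}\otimes a_{e_2}&\text{otherwise}.\end{cases}$$
Expanding the recursion gives
$$a_e=\zeta_e+\sum_{\substack{Z\text{ connected}\\x\in Z\subseteq X_e}}s_Z\,\delta_Z^\pm\otimes\bigotimes_{e'\in\partial Z\setminus\{\bar e\}}\zeta_{e'} .$$
Consequently, $F(a_e\otimes a_{\bar e})$ consists of the term of the edge $\{e,\bar e\}$ in (5) and of the terms of all $Z$ that contain at least one end of this edge. Hence
$$\tilde u^\pm=F(a_e\otimes a_{\bar e})+\beta A_e+\beta A_{\bar e},\qquad A_e:=\sum_{m\in S_e}\theta_m+R_e,$$
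where $\beta R_e$ collects the terms of the edges inside $X_e$ and of the sets $Z\subseteq X_e\setminus\{x\}$. The choice of $\beta$ ensures $|R_e|\le1$. Both $a_e$ and $A_e$ depend only on variables that belong to $X_e$.

Define $\alpha_{e,1},\dots,\alpha_{e,r_e}$ as the coordinates in
$$F(a_e\otimes\cdot)=\sum_{i=1}^{r_e}\alpha_{e,i}\,F([\omega_{e,i}]\otimes\cdot).$$
Then
$$F(a_e\otimes a_{\bar e})=\sum_{i,j\le r_e}\alpha_{e,i}\,F([\omega_{e,i}]\otimes[\omega_{\bar e,j}])\,\alpha_{\bar e,j}.$$
Up to a scaling of rows and columns, the matrix in the middle is the intersection of a row basis and a column basis of $F$. It is therefore invertible. Setting $\alpha_{e,r_e+1}:=1$ and $\alpha_{e,r_e+2}:=A_e$ gives the factorization. The matrix $\Xi^e$ is block diagonal, with second block $\begin{pmatrix}0&\beta\\\beta&0\end{pmatrix}$.

**A pointwise bound.** For $a=\sum_\omega a(\omega)\delta_\omega$, with $\omega$ ranging over the colorings of $X_e$, put
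$$|a|_e:=\sum_\omega|a(\omega)|\,\varepsilon^{-\operatorname{wall}(\omega)-\iota(\omega)}.$$
Here $\iota(\omega)=0$ if the color of the tail of $e$ is the fixed sign, and $\iota(\omega)=1$ otherwise.

We have $|\zeta_e|_e\le\gamma$. When $x$ has the fixed sign as its color, the exponents $\iota$ for $e_1$ and $e_2$ count exactly the walls on these two edges. Thus
$$|\delta^\pm_{\{x\}}\otimes a_{e_1}\otimes a_{e_2}|_e=|a_{e_1}|_{e_1}\,|a_{e_2}|_{e_2}.$$
By induction, $|a_e|_e\le(1+\gamma)^{|X_e|}\le3$. Together with (4), this gives
$$|\alpha_{e,i}|\le\sum_\omega|a_e(\omega)|\,\varepsilon^{-1-\operatorname{wall}(\omega)}\le3\varepsilon^{-1}\qquad(i\le r_e).\tag{8}$$

**Comparison of the norms.** Freeze any set of labels other than $\ell_e$. First consider $\phi_0=c_0+\sum_{i\le r_e}c_i\alpha_{e,i}$. Since $a_e-\zeta_e$ does not involve $\ell_e$, each $\alpha_{e,i}$ is the sum of $\gamma\sigma_e\mathbb 1[i_e=i]$ and a function that does not involve $\ell_e$. It follows that
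$$\|\phi_0\|^2\ge\frac{\gamma^2}r\sum_{i=1}^{r_e}c_i^2\ge\frac{\gamma^2}{r^2}\Big(\sum_{i=1}^{r_e}|c_i|\Big)^2 .$$
Because $r/\gamma=MQ$, the bound (8) yields $\|\phi_0-c_0\|_\infty\le3MQ\varepsilon^{-1}\|\phi_0\|$. Moreover $|c_0|\le\|\phi_0\|+\|\phi_0-c_0\|_\infty$, and so
$$\|\phi_0\|_\infty\le(1+6MQ\varepsilon^{-1})\|\phi_0\|.$$

Now let $\phi=\phi_0+c'A_e$. The signs $\theta_m$ occur neither in $\phi_0$ nor in $R_e$, so
$$\|\phi\|^2=c'^2|S_e|+\|\phi_0+c'R_e\|^2 .$$
This gives $|c'|\le|S_e|^{-1/2}\|\phi\|$ and $\|\phi_0\|\le2\|\phi\|$. Therefore
$$\|\phi\|_\infty\le\big(\sqrt M+3+12MQ\varepsilon^{-1}\big)\|\phi\|\le13MQ\varepsilon^{-1}\|\phi\|,$$
where we used $M\ge3$ and $Q\ge2$. These estimates also bound every coefficient by a multiple of $\|\phi\|$, which proves linear independence. ∎

## C Proof of Lemma 4.1

We use two published results.

1. Suppose that a class of sets is parametrized by $\mathbb R^k$, and that membership of each fixed point is decided by the sign of a polynomial of degree at most $\Delta$ in the parameters. Then its VC dimension is at most $Ck\log(2\Delta)$ [2, Theorem 8.3].
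2. Let $\mathcal G$ be a class of $[0,1]$-valued functions of pseudodimension at most $P$, where $P\ge1$, and let $\alpha,\nu\in(0,\frac12]$. Let $\hat{\mathbb E}$ be the empirical mean over $n\ge C\alpha^{-2}\nu^{-1}(P\log\nu^{-1}+\log p^{-1})$ independent points. Then, with probability at least $1-p$, all $g\in\mathcal G$ satisfy [12]
$$|\hat{\mathbb E}g-\mathbb Eg|\le\alpha(\hat{\mathbb E}g+\mathbb Eg+\nu).$$

All ranks in $\mathcal N_\kappa$ are at most $\kappa$, and $\dim\mathcal V_m\le\kappa^2$. For fixed $y$, the value $f(y)^2$ of a difference $f$ is thus a polynomial of degree at most $4M$ in the at most $4M\kappa^3$ entries of the components of two networks. By the first result, the functions $g=\min\{f^2/\tau,1\}$ form a class of pseudodimension at most $CM\kappa^3\log M$. This class is separable in the supremum norm, so no measurability issue arises.

Apply the second result with $\alpha=\delta/4$. Whenever $\mathbb Eg\ge\nu$, it gives
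$$1-\delta\le\frac{1-2\alpha}{1+\alpha}\le\frac{\hat{\mathbb E}g}{\mathbb Eg}\le\frac{1+2\alpha}{1-\alpha}\le1+\delta.\qquad∎$$

## D Proof of Theorem 4.4

Let $f=u^+-u^-$ with $u^\pm\in\mathcal N_\kappa$ and $\|f\|=1$. Root $T$ at a leaf $m_0$. For $x\ne m_0$, let $e$ be the arc from $x$ to its parent, and let $P_x$ be the orthogonal projection of $\mathcal V$ onto $\mathcal U_e(u^+)\otimes\mathcal V_{S_{\bar e}}$. Put $P_{m_0}:=0$. Any two of these projections have nested ranges or act on disjoint variables, so they commute.

Order the vertices so that children precede their parents. The operators $(\mathrm{Id}-P_x)\prod_{z<x}P_z$ are then mutually orthogonal projections that sum to the identity. Consequently
$$1\le\sum_{x\in X}\|E_xf\|^2,\qquad E_x:=(\mathrm{Id}-P_x)\prod_{z\text{ child of }x}P_z .$$

For $x\ne m_0$ we have $E_xf=-E_xu^-$, and $E_x$ acts only on the variables in $S_e$. So $E_xf$ lies in $\mathcal U_{e_1}(u^+)\otimes\mathcal U_{e_2}(u^+)\otimes\mathcal U_{\bar e}(u^-)$ if $x$ is an inner vertex, and in $\mathcal V_x\otimes\mathcal U_{\bar e}(u^-)$ if $x$ is a leaf. The range of $E_{m_0}$ is the tensor product of $\mathcal V_{m_0}$ with a minimal subspace of $u^+$. In all cases,
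$$\|E_xf\|_\infty\le\kappa^{3/2}\|E_xf\|.$$

Put $\tau:=8M\kappa^3$ and split $f=f_1+f_2$ with $f_1:=f\,\mathbb 1[f^2\le\tau]$. Then $\|f_2\|_{L^1}\le\tau^{-1/2}$, and
$$\|E_xf\|^2=(f,E_xf)\le\big(\|f_1\|+(8M)^{-1/2}\big)\|E_xf\|.$$
Summing over the at most $2M$ vertices gives $\|f_1\|+(8M)^{-1/2}\ge(2M)^{-1/2}$. Hence
$$\mathbb E\min\{f^2,\tau\}\ge\|f_1\|^2\ge\frac1{8M}.$$

Now apply Lemma 4.1 with $\delta=\frac12$ and $\nu=1/(64M^2\kappa^3)$. Since $\mathcal N_\kappa$ is invariant under scaling, we obtain, with probability at least $1-p$,
$$\|f\|\le4\sqrt M\,\|f\|_{\boldsymbol y}\qquad\text{for all }f\in\mathcal N_\kappa-\mathcal N_\kappa .$$
On this event, the minimality of $\hat u$ implies
$$\|\hat u-v\|\le4\sqrt M\big(\|\hat u-u\|_{\boldsymbol y}+\|u-v\|_{\boldsymbol y}\big)\le8\sqrt M\,\|u-v\|_{\boldsymbol y}.$$
By Markov's inequality, $\|u-v\|_{\boldsymbol y}\le p^{-1/2}\|u-v\|$ with probability at least $1-p$. A union bound and the triangle inequality complete the proof. ∎
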